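# A Sharp Threshold for Learning the Target Network in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what is lost when a target network is fitted to the values of the online network instead of copied from its parameters. The setting is the one used to analyze Lookahead-Replicate (LR): realizable policy evaluation with exact gradients, a $\kappa$-Lipschitz network, and a smooth, $F_w$-strongly convex Lookahead loss whose gradient is $F_\theta$-Lipschitz in the target. Copying is known to converge when $F_\theta<F_w$. We show that the worst-case threshold in function space is $F_w^3=2\kappa^2F_\theta^2$.

When $F_w^3>2\kappa^2F_\theta^2$, LR with standard step sizes converges linearly for any numbers of inner steps. When $F_w^3<2\kappa^2F_\theta^2$ and $F_\theta<F_w$, we construct instances on which copying converges linearly but LR has a spurious attractor. If the Lookahead step is solved exactly, *every* function-space update needs exponentially many network evaluations on these instances. Giving the update the network's code does not allow polynomial time either, unless NP = RP. The instances are off-policy in general. For small $F_\theta/F_w$ they can be made on-policy, at any discount factor and arbitrarily close to the threshold.

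## 1 Introduction

Value-based reinforcement learning (RL) agents often keep two networks. The online network $v_w$ is regressed on the Bellman backup of a target network $v_\theta$, and the target is refreshed by the copy $\theta\leftarrow w$ (Mnih et al., 2015). Asadi et al. (2024) observed that copying enforces more than the Bellman equation requires, since only $v_\theta=v_w$ matters. Their Lookahead-Replicate (LR) algorithm replaces the copy with gradient descent on the distance between the two value functions, and it improves on Rainbow on the Atari benchmark.

LR and copying have been analyzed in terms of the same two constants: the strong convexity $F_w$ of the regression loss and its sensitivity $F_\theta$ to the target. Copying converges when $F_w>F_\theta$ (Asadi et al., 2023). The guarantee for LR also requires $F_w>7\kappa_1^2$, where $\kappa_1$ is a Lipschitz constant of the network. How far can this requirement be relaxed? Could a better Replicate step remove it?

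We answer both questions. We first observe that no instance satisfies $F_w>7\kappa_1^2$, so a different condition is needed. We then prove that LR converges linearly when
$$F_w^3>2\kappa^2F_\theta^2,$$
where $\kappa\le\kappa_1$ is the Lipschitz constant in the norm of the loss.

Our main result is that this condition cannot be improved, for LR or for any other efficient function-space update. Fix any constants with $F_\theta<F_w$ for which the inequality is strictly reversed. We construct smooth networks with $d$ parameters on $O(d)$ states. With exact Lookahead steps, a target update that sees only the online network's values needs $e^{\Omega(d)}$ evaluations of the network to reach a fixed accuracy. Copying reaches that accuracy in a number of iterations independent of $d$.

On a slightly smaller range of constants, the lower bound also holds when Lookahead takes finitely many gradient steps, provided that it takes enough of them. The factor 2 remains optimal for on-policy problems. We also prove an NP-hardness version in which the update is given the code of the network.

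## 2 Background

We evaluate a fixed policy on a finite state space $\mathcal S$, with transition matrix $P$, rewards $R$ and discount $\gamma\in(0,1)$. The Bellman operator $\mathcal Tv=R+\gamma Pv$ has a unique fixed point $v^\star$. Errors are measured by $\|v\|_D^2=\sum_sD(s)v(s)^2$ for a distribution $D$ of full support. The problem is *on-policy* if $D$ is stationary for $P$. Unmarked norms are Euclidean or operator norms.

A network is a map $\theta\mapsto v_\theta$ from $\mathbb R^d$ to $\mathbb R^{\mathcal S}$. LR seeks a point of
$$\mathcal F_{value}=\{(\theta,w): v_w=\mathcal Tv_\theta,\ v_\theta=v_w\}$$
using the losses
$$H(\theta,w)=\|v_w-\mathcal Tv_\theta\|_D^2,\qquad G(\theta,w)=\|v_\theta-v_w\|_D^2 .$$
Iteration $t$ has two parts.

- **Lookahead.** Obtain $w^{t+1}$ from $w^t$ by $K_L$ gradient steps of size $\alpha$ on $H(\theta^t,\cdot)$.
- **Replicate.** Obtain $\theta^{t+1}$ from $\theta^t$ by $K_R$ gradient steps of size $\beta$ on $G(\cdot,w^{t+1})$.

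We call Lookahead *exact* if it returns $\arg\min_wH(\theta^t,w)$ instead. We use the assumptions of Asadi et al. (2024).

**Assumption 2.1.** The network is differentiable, and $\|v_\theta-v_{\theta'}\|_D\le\kappa\|\theta-\theta'\|$ for all $\theta,\theta'$.

**Assumption 2.2.** The gradient $\nabla_wH(\theta,w)$ is $F_\theta$-Lipschitz in $\theta$ and $L$-Lipschitz in $w$. For every $\theta$, the function $H(\theta,\cdot)$ is $F_w$-strongly convex.

**Assumption 2.3.** The set $\mathcal F_{value}$ is nonempty. Equivalently, $v_{\theta^\star}=v^\star$ for some $\theta^\star$.

An *instance* is a tuple $(\mathcal S,P,R,\gamma,D,v)$ that satisfies these assumptions with given positive constants. Asadi et al. state Assumption 2.1 with a constant $\kappa_1$ for the unweighted norm on values. Since $\|\cdot\|_D\le\|\cdot\|$, one may always take $\kappa\le\kappa_1$. Our sharpness statements refer to $\kappa$.

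Write $h(w)=H(\theta^\star,w)=\|v_w-v^\star\|_D^2$. We use the standard consequences of strong convexity
$$\tfrac{F_w}{2}\|w-\theta^\star\|^2\le h(w)\le\tfrac1{2F_w}\|\nabla h(w)\|^2. \tag{1}$$
We also use the standard fact that a gradient step of size $\alpha\le1/L$ on $H(\theta,\cdot)$ is a $(1-\alpha F_w)$-contraction.

## 3 Revisiting the Convergence Guarantee

Three ratios organize the results:
$$\rho=\frac{F_w}{2\kappa^2},\qquad \eta=\frac{F_\theta}{F_w},\qquad \Lambda=\frac{\eta}{\sqrt\rho}=\sqrt{\frac{2\kappa^2F_\theta^2}{F_w^3}} .$$

**Claim 1:** Every instance has $\rho\le1$ and $\mathcal F_{value}=\{(\theta^\star,\theta^\star)\}$.

Assumption 2.1 gives $h(w)\le\kappa^2\|w-\theta^\star\|^2$, and comparison with (1) gives $F_w\le2\kappa^2$. Both members of a pair in $\mathcal F_{value}$ represent $v^\star$, so both equal $\theta^\star$ by (1). In particular, the hypothesis $F_w>7\kappa_1^2$ in Theorem 4.3 of Asadi et al. (2024) never holds.

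**Claim 2** (Asadi et al., 2023)**:** If $\eta<1$, then Lookahead followed by $\theta\leftarrow w$ converges linearly, both with exact Lookahead and with any $K_L\ge1$ and $\alpha\le1/L$.

One gradient step satisfies
$$\|w^+-\theta^\star\|\le(1-\alpha F_w)\|w-\theta^\star\|+\alpha F_\theta\|\theta-\theta^\star\|.$$
An iteration that starts from $\theta=w$ therefore contracts the error by the factor $1-a_L(1-\eta)$. Here $a_L=1-(1-\alpha F_w)^{K_L}$, and exact Lookahead is the limit $a_L=1$.

**Claim 3:** If Replicate returned a global minimizer of $G(\cdot,w)$, the online iterates would be the same as under copying.

The minimum of $G(\cdot,w)$ is zero, and $H$ depends on $\theta$ only through $v_\theta$. Any gap between the two kinds of target update must therefore come from the cost of finding $\theta$.

## 4 The Threshold for Function-Space Updates

To measure this cost, we allow any rule in place of Replicate. The online network starts at $w^0=0$. A **function-space update** is a randomized algorithm with unlimited memory and computation. It knows $\mathcal S$, $D$, $\gamma$, the constants and the hyperparameters. It has two operations.

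- **Probe** a point $\theta\in\mathbb R^d$, and receive $v_\theta$ at all states, together with all derivatives of the network at $\theta$.
- **Commit** a point $\theta\in\mathbb R^d$ as the target. The online network performs one Lookahead, and the algorithm receives the new $v_w$ at all states.

It may also ask $\ell\ge0$ arbitrary yes/no questions about the instance or the current $w$. Finally it outputs a parameter $\hat\theta$.

LR has $\ell=0$ and uses one commit and $K_R$ probes per iteration. The model also covers Adam, higher-order methods, random restarts, other replication losses, and rules that use the whole history of online values.

### 4.1 An Illustrative Example

The following picture motivates the threshold and is not used in the proofs. Take one parameter, values in the plane, $\kappa=1$, $\theta^\star=1$ and $v^\star=0$. Let $v_0=(-\rho,\sqrt{\rho-\rho^2})$ and
$$v_\theta=\begin{cases}v_0+(\theta,0),&\theta\le0,\\ (1-\theta)\,v_0,&0\le\theta\le1,\\ (-\sqrt\rho\,(\theta-1),\,0),&\theta\ge1.\end{cases}$$
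This curve has speed at most 1, and $h(\theta)=\|v_\theta\|^2$ is $2\rho$-strongly convex.

A target at distance 1 from $\theta^\star$ can move the Lookahead minimizer to $w=1+\eta$, where $v_w=(-\eta\sqrt\rho,0)$. On the first piece of the curve, the Replicate loss is then $(\theta-\rho+\eta\sqrt\rho)^2$ plus a constant. It has a minimum in the interior of that piece exactly when $\eta>\sqrt\rho$. In that case the target has no reason to leave.

The full construction smooths the corners and realizes the displacement by a Markov chain. It then hides the direction of $\theta^\star$ in $\mathbb R^d$, in such a way that the online values do not reveal it.

### 4.2 Convergence Analysis

**Theorem 4.1.** *Let an instance satisfy $F_w^3>2\kappa^2F_\theta^2$, that is, $\Lambda<1$. Run LR from any initial pair, with any $\alpha,\beta\in(0,1/L]$ and any $K_L,K_R\ge1$. Lookahead may also be exact. Put $a_R=1-(1-\beta F_w)^{K_R}$ and*
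$$\mathcal E_t=\max\{\Lambda\,h(\theta^t),\ h(w^t)/\rho\}.$$
*Then*
$$\mathcal E_{t+1}\le\big(1-(1-\Lambda)\min\{a_L,a_R\}\big)\,\mathcal E_t .$$
*Hence $(\theta^t,w^t)$ converges linearly to $(\theta^\star,\theta^\star)$, at a rate independent of $d$.*

The proof is in Appendix A. It shows that Lookahead passes on value errors with gain $\eta$, and that Replicate passes them back with gain $1/\sqrt\rho$.

### 4.3 Lower Bounds

We now cover the whole region $\sqrt\rho<\eta<1$, in which copying converges and the condition of Theorem 4.1 is strictly reversed.

**Theorem 4.2.** *Fix $\gamma\in(0,1)$, $\kappa>0$ and $0<\sqrt\rho<\eta<1$. Set $F_w=2\kappa^2\rho$, $F_\theta=\eta F_w$ and $L=2\kappa^2$. There are $c,C>0$, depending only on $\rho$ and $\eta$, for which the following holds.*

*For every $d\ge1$ there is a family of instances with these constants, indexed by $u\in\{\pm d^{-1/2}\}^d$. Instance $u$ has a $C^\infty$ network and $\theta^\star=u$. The instances share a set of at most $512d$ states and a distribution $D$, which may be off-policy.*

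1. *Let Lookahead be exact and let $u$ be uniformly random. Consider any function-space update that uses at most $N$ operations and $\ell$ questions. With probability at least*
$$1-2^{\ell}(N+1)e^{-cd},$$
*every committed target and the output are at distance more than $1/2$ from $\theta^\star$, and every Lookahead ends at distance at least $\eta/2$ from $\theta^\star$.*
2. *If $\eta^2(1-\rho)>\rho$, the same bound holds for gradient Lookahead with any $\alpha\le1/L$ and $K_L\ge C/(\alpha F_w)$.*
3. *There is $c_\Lambda>0$, depending only on $\Lambda$, such that if $\eta\le c_\Lambda\gamma$, then all the instances are on-policy and part 2 applies.*

By (1), these distances give value errors of at least $\kappa\sqrt\rho/2$ and $\kappa\eta\sqrt\rho/2$. Thus an update that succeeds with $e^{o(d)}$ operations needs $\Omega(d)$ bits of information beyond the values. That is a constant number of bits per parameter.

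For LR itself, the failure already occurs with one parameter.

**Theorem 4.3.** *On each instance of Theorem 4.2 there are a point $\bar w$ and a neighborhood $U$ of $(0,\bar w)\notin\mathcal F_{value}$ with the following property. For all $\alpha,\beta\in(0,1/L]$ and all $K_L,K_R\ge1$, LR started in $U$ converges to $(0,\bar w)$. If $K_L\ge C/(\alpha F_w)$, it also converges to this point from $\theta^0=w^0=0$.*

**Corollary 4.4.** *For all $\varepsilon,\gamma\in(0,1)$, there are on-policy families with*
$$F_\theta<\varepsilon F_w\qquad\text{and}\qquad F_w^3>(2-\varepsilon)\kappa^2F_\theta^2$$
*for which parts 1 and 2 of Theorem 4.2, and Theorem 4.3, all hold.*

To see this, fix $\Lambda^2\in(1,2/(2-\varepsilon))$ and take $\eta$ small in part 3.

Theorem 4.2 treats the network as a black box. Revealing its code does not remove the difficulty.

**Theorem 4.5.** *Fix rational $\gamma,\kappa,\rho,\eta$ as in Theorem 4.2, and let Lookahead be exact. Consider a function-space update with $\ell=0$ that reads online values to any precision it requests. Give it also the text of a polynomial-time program that evaluates the network and its Jacobian to any requested number of bits.*

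*Suppose the update runs in time polynomial in $d$, $|\mathcal S|$ and the program length. Suppose also that, on every such instance with these constants and $\|\theta^\star\|=1$, it achieves $\|\hat\theta-\theta^\star\|\le1/2$ with probability at least $2/3$. Then NP = RP.*

Appendix B proves Theorems 4.2 and 4.3, and Appendix C proves Theorem 4.5.

## 5 Related Work

The closest work is that of Asadi et al. (2024), who introduced LR, and of Asadi et al. (2023), who proved Claim 2. Other analyses of target networks treat copying or averaging of parameters, including Lee and He (2019), Fellows et al. (2023) and Lee (2026). Piché et al. (2021) replace the target network with a function-space regularizer. We know of no earlier lower bound that separates function-space target updates from copying. The use of a curved one-parameter family to defeat on-policy value learning goes back to the spiral of Tsitsiklis and Van Roy (1997). There, temporal-difference learning diverges, whereas on our instances it converges from every starting point.

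Our proofs borrow three techniques. Lemma A.1 is the standard descent inequality for biased gradients (see Ajalloeian and Stich, 2020). Hiding a random direction from an oracle algorithm is classical (Nemirovski and Yudin, 1983), and it underlies lower bounds for optimizing perturbed objectives (Singer and Vondrák, 2015; Risteski and Li, 2016; Jin et al., 2018). The passage from oracle hardness to NP-hardness through list decoding and Unique-SAT is due to Dobzinski and Vondrák (2012).

The difficulty specific to our setting is that the observations are exact. The algorithm sees entire value functions, and the online values come from a true Bellman regression that ends near the hidden solution. The construction must keep those values uninformative without losing even a constant factor in the threshold.

## 6 Conclusion

Under the assumptions used to analyze LR, copying is guaranteed to converge for $\eta<1$, while the worst-case threshold for efficient function-space updates is $\eta=\sqrt\rho$. Plain gradient descent on the Replicate loss already attains this threshold. Between the two thresholds, the online values determine a suitable target, but finding its parameters can be intractable.

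## 7 Future Work

Our networks are built for the proof, and the constant $c$ is very small. The results do not conflict with the empirical gains of LR, and it is open which standard architectures have similar traps. We also leave open the boundary case $\Lambda=1$, the exact on-policy threshold when $\eta$ is not small, and whether part 2 of Theorem 4.2 holds on the whole region $\sqrt\rho<\eta<1$.

## A Proof of Theorem 4.1

Both parts of LR are gradient descent on $h$ with a perturbed gradient.

**Lemma A.1.** *If $0<\alpha\le1/L$ and $z^+=z-\alpha(\nabla h(z)+e)$, then*
$$h(z^+)\le(1-\alpha F_w)h(z)+\tfrac\alpha2\|e\|^2.$$

*Proof.* By $L$-smoothness and $\alpha L\le1$,
$$\begin{aligned}h(z^+)&\le h(z)-\alpha\langle\nabla h(z),\nabla h(z)+e\rangle+\tfrac\alpha2\|\nabla h(z)+e\|^2\\&=h(z)-\tfrac\alpha2\|\nabla h(z)\|^2+\tfrac\alpha2\|e\|^2.\end{aligned}$$
Now apply (1). ∎

*Proof of Theorem 4.1.* In a Lookahead step, $e=\nabla_wH(\theta,w)-\nabla_wH(\theta^\star,w)$. By (1), $\|e\|^2\le2F_\theta^2h(\theta)/F_w$. Hence
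$$h(w^+)\le(1-\alpha F_w)h(w)+\alpha F_w\,\eta^2h(\theta).$$

In a Replicate step, $e=-2J_\theta^\top\mathrm{diag}(D)(v_w-v^\star)$, where $J_\theta$ is the Jacobian of the network. Assumption 2.1 gives $\|e\|^2\le4\kappa^2h(w)$. Hence
$$h(\theta^+)\le(1-\beta F_w)h(\theta)+\beta F_w\,h(w)/\rho .$$

Put $X_t=h(\theta^t)$ and $Y_t=h(w^t)/\rho$. Iterating the two inequalities gives
$$Y_{t+1}\le(1-a_L)Y_t+a_L\Lambda^2X_t,\qquad X_{t+1}\le(1-a_R)X_t+a_RY_{t+1}.$$
For exact Lookahead, let $K_L\to\infty$ in the first of these.

The first inequality yields $Y_{t+1}\le(1-a_L(1-\Lambda))\mathcal E_t\le\mathcal E_t$. The second then yields $\Lambda X_{t+1}\le(1-a_R(1-\Lambda))\mathcal E_t$. Convergence of the parameters follows from (1). ∎

## B Proofs of Theorems 4.2 and 4.3

### B.1 Constants

Let $0<\epsilon\le1/20$, and put
$$\nu=(1+7\epsilon)\rho,\qquad\vartheta=\frac{(1+11\epsilon)(1+8\epsilon)}{(1-\epsilon)\Lambda}.$$
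Choose $\epsilon$ so small that $\nu<1$ and $\vartheta<1$. This is possible because $\rho<1<\Lambda$.

The condition $\eta^2(1-\rho)>\rho$ is equivalent to $\rho<1-\Lambda^{-2}$. When it holds, we choose $\epsilon$ so that also
$$\epsilon^2+\frac{\nu}{1-\vartheta^2}<1. \tag{2}$$
For fixed $\Lambda$, a single value of $\epsilon$ meets all these requirements for every $\rho\le(1-\Lambda^{-2})/2$. We use that value in that range.

Fix a smooth function $g:\mathbb R\to[0,1]$, depending only on $\epsilon$, such that
$$|g'|\le1,\qquad g=1-\epsilon\text{ on }(-\infty,\epsilon/2],\qquad g=0\text{ on }[1,\infty).$$
Let $M_\epsilon\ge1$ be a rational upper bound on $|g''|$, and set
$$\delta=\frac{\epsilon\rho}2,\quad \sigma^2=\frac{\epsilon\rho}{M_\epsilon},\quad\lambda=\sqrt{1+\sigma^2},\quad \tau=\frac{\eta\rho(1-\epsilon)}{\nu+\sigma^2},\quad\bar x=1+\tau .$$
Then
$$\frac{2\eta}{3}<\frac{1-\epsilon}{1+8\epsilon}\,\eta\le\tau<1. \tag{3}$$

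### B.2 A curve

**Lemma B.1.** *There are a smooth curve $\Gamma=(\Gamma_1,\Gamma_2):\mathbb R\to\mathbb R^2$ and numbers $a,b>0$ with the following properties.*

- *(a) $\|\Gamma'\|\le1$, and $\Gamma(x)=(x-a,b)$ for $x\le\delta$.*
- *(b) The function $\psi=\frac12\|\Gamma\|^2$ satisfies $\nu\le\psi''\le1$, and $\psi(x)=\frac\nu2(x-1)^2$ for $x\ge3\delta$.*
- *(c) $\Gamma_1(x)=-a-\sigma^2x$ at $x=\bar x$. Under (2), this holds on an interval $I$ centered at $\bar x$, of positive radius at most $\eta/6$.*

*Proof.* We construct $\Gamma=r(\cos\phi,\sin\phi)$, whose squared speed is $r'^2+r^2\phi'^2$.

*The radius.* Choose a smooth $\psi''$ with values in $[\nu,1]$, equal to $1$ for $x\le2\delta$ and to $\nu$ for $x\ge3\delta$. Integrate it with $\psi(1)=\psi'(1)=0$. Put
$$a=-\psi'(0)=\int_0^1\psi''\in[\nu,\nu+3\delta].$$
The function $Q=2\psi-\psi'^2$ has $Q(1)=0$ and $Q'=2\psi'(1-\psi'')$. This derivative is zero for $x\le2\delta$, nonpositive for $x<1$, and negative on $(3\delta,1)$. So $Q>0$ on $(-\infty,1)$, and $Q$ is a constant $b^2>0$ for $x\le2\delta$. There we have $2\psi=(x-a)^2+b^2$.

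Let $r=\sqrt{2\psi}$ for $x\le1$ and $r=-\sqrt{2\psi}$ for $x\ge1$. Then $r=\sqrt\nu(1-x)$ for $x\ge3\delta$, so $r$ is smooth. Since $Q>0$ for $x<1$, we have $|r'|\le1$ everywhere.

*The angle for $x\le1$.* For $x\le2\delta$, write $(x-a,b)=r(\cos\phi_0,\sin\phi_0)$. This line has unit speed. Let $\phi=\phi_0$ for $x\le\delta$. Continue $\phi$ by multiplying $\phi_0'$ by a smooth cutoff that falls from 1 to 0 on $[\delta,2\delta]$, and keep $\phi$ constant on $[2\delta,1]$. The speed is at most 1 throughout.

*The angle near $\bar x$.* Put $m(x)=a+\sigma^2x$. Then $m(\bar x)\le\nu+3\delta+2\sigma^2\le(1+11\epsilon)\rho$. By (3) and $\nu\ge\rho$,
$$\frac{m(\bar x)}{\sqrt\nu\,\tau}\le\vartheta<1.$$
Thus $\phi_1(x)=\arccos\frac{m(x)}{\sqrt\nu(x-1)}$ is smooth near $\bar x$, and $\phi(x)=\phi_1(x)$ implies $\Gamma_1(x)=-m(x)$.

If (2) is not assumed, let $\phi$ be the constant $\phi_1(\bar x)$ near $\bar x$ and to its right.

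Under (2), let $\phi=\phi_1$ near $\bar x$. There $\Gamma=(-m,-\sqrt{\nu(x-1)^2-m^2})$. Since $0\le\sigma^2m(\bar x)\le\nu\tau$, the squared speed at $\bar x$ is
$$\sigma^4+\frac{(\nu\tau-\sigma^2m(\bar x))^2}{\nu\tau^2-m(\bar x)^2}\le\epsilon^2+\frac\nu{1-\vartheta^2}<1 .$$
The speed is therefore below 1 on a neighborhood of $\bar x$. Within it, cut off $\phi_1'$ smoothly outside a smaller interval $I$. This makes $\phi$ constant on each side and does not increase the speed.

*Joining the pieces.* It remains to pass from the constant $\phi(1)$ to another constant within an interval $(1,x_0)$. For $x>1$, the squared speed is $\nu(1+(x-1)^2\phi'^2)$. The speed constraint is therefore
$$\left|\frac{d\phi}{d\log(x-1)}\right|\le\sqrt{1/\nu-1}.$$
The variable $\log(x-1)$ ranges over a half-line. A sufficiently slow smooth step, supported on a compact part of that half-line, meets the constraint. The resulting $\phi$ is constant near $x=1$, so $\Gamma$ is smooth. ∎

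We append to $\Gamma$ the coordinates $\sigma(x-1)$ and $\sigma g(x)$, through which the Bellman operator will act. We then rotate so that the initial velocity lies along the first axis:
$$Z=(Z_0,Z_1,Z_2,Z_3)=\Big(\frac{\Gamma_1+\sigma^2(x-1)}\lambda,\ \ \Gamma_2,\ \ \frac{\sigma(x-1-\Gamma_1)}\lambda,\ \ \sigma g\Big).$$
Define
$$\bar Z(x)=Z(0)+(\lambda x,0,0,0),\qquad\Delta=Z-\bar Z,\qquad k=\tfrac12\|Z\|^2=\psi+\tfrac{\sigma^2}2\big((x-1)^2+g^2\big).$$
Lemma B.1 and direct substitution give
$$Z(1)=0,\qquad\Delta=0\text{ on }(-\infty,\delta],\qquad\|Z'\|^2\le1+2\epsilon,\qquad\|\Delta(x)\|\le3|x|, \tag{4}$$
$$\nu-\epsilon\rho\le k''\le1+3\epsilon,\qquad k'(\bar x)=(\nu+\sigma^2)\tau=\eta\rho(1-\epsilon), \tag{5}$$
$$\Delta_0+\Delta_2/\sigma=0,\qquad\Delta_3=\sigma(g-g(0)), \tag{6}$$
$$\lambda x+\Delta_0(x)=\big(\Gamma_1(x)+a+\sigma^2x\big)/\lambda. \tag{7}$$
The first identity in (6) follows from $Z_0+Z_2/\sigma=\lambda(x-1)$. By Lemma B.1(c), the quantity (7) vanishes at $\bar x$, and under (2) it vanishes on all of $I$.

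### B.3 Hiding the curve in $d$ dimensions

We fade the curve out far from the origin, so that very large probes reveal nothing. Fix a smooth $\Omega:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. For $\zeta\in(0,1)$, put
$$\omega(\theta)=\Omega\big(\zeta\log(\|\theta\|/5)\big),\qquad\chi=\cos^2\omega,\qquad B=5e^{1/\zeta},$$
with $\omega(0)=0$. Then $\chi=1$ for $\|\theta\|\le5$, and $\chi=0$ for $\|\theta\|\ge B$.

The gradient and Hessian of $\log\|\theta\|$ have norms at most $1/\|\theta\|$ and $1/\|\theta\|^2$. We can therefore choose $\zeta$, independently of $d$, so that
$$\|\nabla\omega\|,\ \|\nabla\chi\|\le\frac{\epsilon\rho}{5\|\theta\|},\qquad\|\nabla^2\chi\|\le\frac{\epsilon\rho}{5\|\theta\|^2}. \tag{8}$$

Fix $u\in\{\pm d^{-1/2}\}^d$. Write $x=\langle u,\theta\rangle$ and $\theta_\perp=\theta-xu$. Define $V(\theta)=(p(\theta),y(\theta))\in\mathbb R^d\times\mathbb R^7$ by
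$$\begin{aligned}p&=\lambda\theta+\chi\,\Delta_0(x)\,u,\\(y_1,y_2,y_3)&=\chi\,(\Delta_1(x),\Delta_2(x),\Delta_3(x)),\\(y_4,\dots,y_7)&=\sin\omega\cos\omega\;\Delta(x).\end{aligned}$$
Also put $\hat g(\theta)=\chi g(x)+(1-\chi)g(0)$.

**Lemma B.2.** *The map $V$ is $(1+2\epsilon)$-Lipschitz, and $\hat g$ is $(1+\epsilon)$-Lipschitz. The Hessian of $\frac12\|V(\theta)-V(u)\|^2$ has all its eigenvalues in $[(1+5\epsilon)\rho,\,1+4\epsilon]$. Moreover,*
$$\langle u,p(\theta)\rangle+y_2(\theta)/\sigma=\lambda\langle u,\theta\rangle,\qquad y_3(\theta)-y_3(u)=\sigma\hat g(\theta). \tag{9}$$

*Proof.* The identities (9) follow from (6) and $g(1)=0$. By (8), $\|\nabla\hat g\|\le1+|x|\|\nabla\chi\|\le1+\epsilon$.

Since $Z(1)=0$, the vector $V(\theta)-V(u)$ consists of three orthogonal blocks:
$$\lambda\theta_\perp,\qquad\bar Z(x)+\chi\Delta(x),\qquad\sin\omega\cos\omega\,\Delta(x).$$
For any vectors $z,z'$ we have
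$$\|z+\chi z'\|^2+\chi(1-\chi)\|z'\|^2=\chi\|z+z'\|^2+(1-\chi)\|z\|^2. \tag{10}$$

Apply (10) to $\bar Z'$ and $\Delta'$. With $\omega$ held fixed, the Jacobian of $V$ then has squared norm at most $\max\{\lambda^2,\|Z'\|^2\}\le1+2\epsilon$. The derivative of $V$ in $\omega$ has norm $\|\Delta(x)\|\le3\|\theta\|$. By (8), it adds at most $\epsilon$ to the norm of the Jacobian. This proves the Lipschitz bound.

Next apply (10) to $\bar Z$ and $\Delta$. With $\bar k=\frac12\|\bar Z\|^2$, we get
$$\tfrac12\|V(\theta)-V(u)\|^2=\tfrac{\lambda^2}2\|\theta_\perp\|^2+\chi k(x)+(1-\chi)\bar k(x). \tag{11}$$
The Hessian of (11) is the sum of
$$\lambda^2(I_d-uu^\top)+\big(\chi k''+(1-\chi)\lambda^2\big)uu^\top$$
and
$$(k-\bar k)'\big(u\nabla\chi^\top+\nabla\chi\,u^\top\big)+(k-\bar k)\nabla^2\chi .$$
By (5), the first matrix has eigenvalues in $[\nu-\epsilon\rho,1+3\epsilon]$.

The function $k-\bar k$ vanishes near 0, and $|(k-\bar k)''|\le2$. Hence $|(k-\bar k)'|\le2|x|$ and $|k-\bar k|\le x^2$. By (8), the second matrix has norm at most $\epsilon\rho$. Since $\nu-2\epsilon\rho=(1+5\epsilon)\rho$, the eigenvalue bounds follow. ∎

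### B.4 The Markov chain

Define $q\in(0,1]$ by $\sqrt q=\min\{1,\gamma\sigma^2/(2\eta\rho)\}$. A state is a triple
$$s=(i,\xi,j)\in\{1,\dots,d\}\times\{\pm1\}^8\times\{0,1\},\qquad\xi=(\xi_0,\dots,\xi_7).$$
Under $D$, the three entries are independent, $i$ and $\xi$ are uniform, and $j=1$ with probability $q$. If $q=1$, we delete the states with $j=0$.

Define a linear map $E:\mathbb R^d\times\mathbb R^7\to\mathbb R^{\mathcal S}$ by
$$E(p,y)(s)=\sqrt d\,\xi_0\,p_i+\frac{j\,\xi_3}{\sqrt q}\,y_3+\sum_{n\in\{1,\dots,7\}\setminus\{3\}}\xi_ny_n.$$
It is an isometry for $\|\cdot\|_D$, and it does not depend on $u$.

Let $f=E(u,e_2/\sigma)$, where $e_2$ is the second basis vector of $\mathbb R^7$. Then $|f|\le1+1/\sigma\le2/\sigma$. Put
$$A=\frac{\eta\rho\sqrt q}{\gamma\sigma\lambda}<\frac\sigma2,\qquad\mu=\frac{\kappa}{1+2\epsilon}.$$
Instance $u$ is defined by
$$P(s,s')=\frac{j'\,\big(1+Af(s)\,\xi_3'\big)}{256\,d},\qquad v_\theta=\mu\,EV(\theta),\qquad R=v_u-\gamma Pv_u .$$

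**Lemma B.3.** *This is an instance with the constants of Theorem 4.2 and $\theta^\star=u$. It satisfies*
$$\nabla_wH(\theta,w)=\nabla h(w)-2\mu^2\eta\rho\,\hat g(\theta)\,u. \tag{12}$$
*If $q=1$, it is on-policy.*

*Proof.* Since $|Af|<1$, the matrix $P$ is stochastic. The choice of $R$ gives $v^\star=v_u$.

Averaging over $s'$ gives $PE(p,y)=Ay_3f/\sqrt q$. By (9),
$$\mathcal Tv_\theta-v^\star=\gamma P(v_\theta-v_u)=\frac{\mu\eta\rho}\lambda\,\hat g(\theta)f,\qquad\langle v_w,f\rangle_D=\mu\lambda\langle u,w\rangle .$$
Expanding the square in $H$ now gives (12).

By Lemma B.2, the network is $\kappa$-Lipschitz. The eigenvalues of $\nabla_w^2H=\nabla^2h$ lie in
$$\big[\,2\mu^2(1+5\epsilon)\rho,\ 2\mu^2(1+4\epsilon)\,\big]\subseteq[\,2\kappa^2\rho,\ 2\kappa^2\,]=[F_w,L].$$
The Lipschitz constant of (12) in $\theta$ is at most $2\mu^2\eta\rho(1+\epsilon)\le2\kappa^2\eta\rho=F_\theta$.

If $q=1$, all entries of $P$ are positive. Its columns sum to 1 because $f$ has mean zero. The uniform distribution $D$ is then its unique stationary distribution. ∎

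### B.5 The observations do not reveal $u$

Define the open set
$$\mathcal N_u=\{\theta:\langle u,\theta\rangle<\delta\}\cup\{\theta:\|\theta\|>B\}.$$
Every point of $\mathcal N_u$ is at distance more than $1/2$ from $u$.

**Lemma B.4.** *On $\mathcal N_u$ we have $v_\theta=\mu E(\lambda\theta,0)$, and $H(\theta,\cdot)$ is minimized at $\bar w=\bar xu$.*

*Suppose that $w^0=0$, that all targets committed so far lie in $\mathcal N_u$, and that Lookahead is as in part 1 or part 2 of Theorem 4.2. Then the online values returned so far do not depend on $u$ or on the targets. Each of those Lookaheads ends at distance at least $\eta/2$ from $u$.*

*Proof.* On $\mathcal N_u$, either $\Delta(x)=0$ and $g(x)=g(0)$, or $\omega=\pi/2$. In both cases $V(\theta)=(\lambda\theta,0)$ and $\hat g(\theta)=1-\epsilon$. For such $\theta$ and any $x\in(-5,5)$, equations (11) and (12) give
$$\nabla_wH(\theta,xu)=2\mu^2\big(k'(x)-\eta\rho(1-\epsilon)\big)u. \tag{13}$$
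By (5), this vanishes at $\bar x$. So $\bar w$ is the minimizer, and exact Lookahead always returns it.

Now consider gradient Lookahead from $0$. Each step contracts the distance to $\bar w$ by $1-\alpha F_w$. The iterates therefore have norm at most $2\bar x<4$. By (13), they have the form $x_nu$, where the scalars $x_n$ do not depend on $u$ or on the targets, and
$$|x_n-\bar x|\le2e^{-\alpha F_wn}.$$
Choose $C$ so that $2e^{-C}<\delta/2$. When (2) holds, also require $2e^{-C}$ to be smaller than the radius of $I$. In part 2, every Lookahead then ends with $x_n\in I$.

In both cases, Lookahead ends at a point $xu$ at which (7) vanishes. There
$$V(xu)=\big(0;\ \Delta_1(x),\Delta_2(x),\Delta_3(x),0,0,0,0\big),$$
which does not depend on $u$. By (3), $x-1\ge\tau-\eta/6\ge\eta/2$. ∎

*Proof of Theorem 4.2.* Fix the randomness of the algorithm. For each string in $\{0,1\}^\ell$, define a reference run, truncated at $N$ operations, as follows.

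- Questions are answered from the string.
- Probes are answered from the linear network $\theta\mapsto\mu E(\lambda\theta,0)$.
- Commits are answered with the online values of Lemma B.4.

These runs do not depend on $u$. Together they probe, commit or output at most $2^\ell(N+1)$ points.

A point with $\|\theta\|>B$ always lies in $\mathcal N_u$. For a fixed point with $\|\theta\|\le B$, Hoeffding's inequality gives
$$\Pr_u[\theta\notin\mathcal N_u]=\Pr_u[\langle u,\theta\rangle\ge\delta]\le e^{-cd},\qquad c=\frac{\delta^2}{2B^2}.$$
Hence, with probability at least $1-2^\ell(N+1)e^{-cd}$, all points of all reference runs lie in $\mathcal N_u$.

On this event, induction on the operations and Lemma B.4 show that the true run coincides with one of the reference runs. Derivatives of all orders agree because $\mathcal N_u$ is open. Averaging over the randomness of the algorithm proves parts 1 and 2.

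For part 3, let $\epsilon$ be the value chosen for $\Lambda$ in Section B.1, and put
$$c_\Lambda=\min\Big\{\frac{\epsilon}{2M_\epsilon},\ \sqrt{\frac{\Lambda^2-1}2}\Big\}.$$
If $\eta\le c_\Lambda\gamma$, then $\rho=\eta^2/\Lambda^2\le(1-\Lambda^{-2})/2$. So this $\epsilon$ is the one in use, and (2) holds. Also,
$$\frac{\gamma\sigma^2}{2\eta\rho}=\frac{\gamma\epsilon}{2\eta M_\epsilon}\ge1.$$
Thus $q=1$, and the instances are on-policy by Lemma B.3. ∎

*Proof of Theorem 4.3.* Let $U=\{(\theta,w):\|\theta\|<\delta,\ \|w-\bar w\|<\delta/2\}$. The ball $\|\theta\|<\delta$ lies in $\mathcal N_u$. While the target is in this ball, each Lookahead step contracts $\|w-\bar w\|$ by $1-\alpha F_w$.

On the same ball,
$$G(\theta,w)=\mu^2\big(\|\lambda\theta-p(w)\|^2+\|y(w)\|^2\big).$$
A Replicate step is therefore
$$\theta\mapsto(1-\beta')\theta+\beta'p(w)/\lambda,\qquad\beta'=2\beta\mu^2\lambda^2\in(0,1].$$
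Since $p(\bar w)=0$, Lemma B.2 gives $\|p(w)\|\le(1+2\epsilon)\|w-\bar w\|$, which is less than $\delta$ on $U$. Thus every gradient step of LR preserves $U$. It follows that $w^t\to\bar w$, then that $p(w^t)\to0$, and finally that $\theta^t\to0$.

From $\theta^0=w^0=0$ with $K_L\ge C/(\alpha F_w)$, the first Lookahead ends within $2e^{-C}<\delta/2$ of $\bar w$. The pair is then in $U$. The limit $(0,\bar w)$ is not in $\mathcal F_{value}$, by Claim 1. ∎

## C Proof of Theorem 4.5

Following Dobzinski and Vondrák (2012), we let $u$ encode the satisfying assignment of a formula. We use two published results.

- **List decoding** (Guruswami and Sudan, 2000). For each fixed $\epsilon'>0$, there are polynomial-time encodable codes $\mathcal C:\{0,1\}^n\to\{\pm1\}^d$ with $d=\mathrm{poly}(n)$ and the following property. Given $z\in\{\pm1\}^d$, one can list in polynomial time all messages $\pi$ with $\langle\mathcal C(\pi),z\rangle\ge\epsilon'd$.
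- **Unique-SAT** (Valiant and Vazirani, 1986). Suppose a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every formula that has exactly one. Then NP = RP.

Put $T=2B^2/\delta$, and take such a code with $\epsilon'\le\delta/(2T)$. Let $\varphi$ be a formula with a unique satisfying assignment $\pi$, and let $u=\mathcal C(\pi)/\sqrt d$.

**Lemma C.1.** *There is a polynomial-time decoder that, given $\varphi$ and a rational $\theta$, returns either $\pi$ or "fail". It returns $\pi$ whenever $\theta\notin\mathcal N_u$.*

*Proof.* Thresholding the coordinates of $\theta$ at a common level produces at most $d+1$ sign vectors. The decoder list-decodes each of them and tests every candidate against $\varphi$.

Suppose $\theta\notin\mathcal N_u$, and put $z_i=\sqrt d\,\theta_i$. Then
$$\frac1d\sum_i\mathcal C(\pi)_iz_i\ge\delta,\qquad\frac1d\sum_iz_i^2\le B^2.$$
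Clipping $z_i$ to $[-T,T]$ changes it by at most $z_i^2/T$. After clipping, the first average is therefore at least $\delta/2$.

The clipped value equals $T\,\mathbb E\,\mathrm{sign}(z_i-\iota)$, where $\iota$ is uniform on $[-T,T]$. Hence some threshold gives a sign vector whose inner product with $\mathcal C(\pi)$ is at least $d\delta/(2T)$. Its list contains $\pi$. ∎

*Proof of Theorem 4.5.* We use instance $u$ from Appendix B, with the constant angle near $\bar x$ in Lemma B.1. This choice suffices for exact Lookahead. The verification in Appendix B uses only two derivatives. We may therefore choose $\epsilon$ and $\zeta$ rational, and take $g$, $\psi''$, $2\Omega/\pi$ and all cutoffs to be $C^3$ piecewise polynomials with rational data. Then $\Delta$ and $\Omega$ are fixed piecewise elementary functions. They and their first derivatives can be evaluated in time polynomial in the input length and the number of bits requested.

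From $\varphi$ alone we can write a program for this network. On input $\theta$, it runs the decoder. If the decoder returns $\pi$, the program computes $u$ and evaluates the formulas of Appendix B. Otherwise $\theta\in\mathcal N_u$, and the program returns the value and Jacobian of $\theta\mapsto\mu E(\lambda\theta,0)$. This program is correct everywhere, and its running time is bounded by a fixed polynomial.

Now run the supposed update with this program, for at most its polynomial time bound. Apply the decoder to each committed target and to the output, and stop if it returns $\pi$. If it fails on a committed target, that target lies in $\mathcal N_u$. By Lemma B.4, the correct answer to the commit is then
$$\mu E\big(0;\ \Delta_1(\bar x),\Delta_2(\bar x),\Delta_3(\bar x),0,0,0,0\big).$$
We can compute this vector to the requested precision without knowing $u$.

The simulation is thus faithful until $\pi$ is found. With probability at least $2/3$, the true run outputs a point within $1/2$ of $u$. Such a point lies outside $\mathcal N_u$, so the decoder finds $\pi$ then or earlier. This solves Unique-SAT in randomized polynomial time, and hence NP = RP. ∎
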